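# Optimal Platoon Dispatching with Convoy Arrivals and Several Deadlines Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trucks that wait at a highway station can leave in fuller platoons, but waiting is costly and every truck has a deadline. The dynamic program for this trade-off has exponentially many states. We ask whether any exact method can do better. We take the station and costs of Gomides et al. and allow trucks to arrive in convoys, belong to several deadline classes, and be released in part. We prove that comparing the optimal average cost with a given number is EXP-complete, even when the station data are written in unary. This holds for i.i.d. convoys with the five deadlines $1,2,3,4,T$, and for Markov-modulated convoys with the two deadlines $1,T$. In both settings, on stations of size polynomial in $T$, every exact deterministic algorithm needs $2^{\Omega(T)}$ steps infinitely often. So does every deterministic implementation of an optimal stationary policy. These bounds use no unproved hypothesis. Computing the optimal cost to polynomially many digits is PSPACE-hard. With one deadline, or at most one arrival per slot, the problem is polynomial. The lower bounds concern exact and high-precision optimization, and do not exclude good heuristics.

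**Index Terms**—Truck platooning, Markov decision processes, computational complexity.

## I. Introduction and Motivation

Trucks save fuel by driving close behind one another, and a highway station is a convenient place to group them. In each time slot, the operator must weigh the chance of filling a platoon against the cost of waiting and the deadlines of the trucks present.

Gomides, Kranakis, Lambadaris, Viniotis and Shaikhet [1] model this choice as a Markov decision process (MDP) whose state lists all remaining deadlines. They prove monotonicity properties for a station of capacity three. For larger stations they appeal to the *curse of dimensionality* and turn to heuristics, including a neural network. As next steps they propose several deadline classes, partial releases, and heuristics that infer the optimal action from all the deadlines.

A large state space shows only that one algorithm is slow. Many dispatching problems have threshold solutions that ignore most of the state. We ask whether such a shortcut exists for platooning with deadlines, and prove that none does once convoys with mixed deadlines are allowed.

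### A. Related Work

Threshold rules are optimal in classical models of batch service [2] and private-fleet shipment consolidation [3], and in batching with memoryless abandonment [4]. For capacitated consolidation of expedited and regular orders, they are optimal under additional conditions [5]. Markov-modulated batch arrivals are a standard input model in this area [6]. For random batches with individual time windows, the approach in [7] is approximate dynamic programming. When all arrivals are known in advance, dispatching capacitated vehicles with due dates and a common holding cost is polynomial [8].

The hardness results for platooning in [9], [10] are NP-hardness results for deterministic problems. In stochastic control, single-item inventory control is #P-hard [11]. Such results exclude fast algorithms only under an unproved hypothesis.

The closest precedent for our theorem is due to Papadimitriou and Tsitsiklis [12], who proved that the control of closed multiclass queueing networks is EXP-complete. General MDPs with succinct descriptions are also EXP-complete [13]. Those reductions are free to design a network or a transition rule. Here the dynamics are fixed, and only the traffic and a few scalar parameters can be chosen.

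We use three classical ideas: the computation table of a Turing machine [14], computation on a word that circulates through a queue [15], and the evaluation of a circuit by Bellman equations [16].

### B. Novelty and Main Contributions

We are not aware of an earlier unconditional lower bound on the running time of platoon dispatching or shipment consolidation. Our lower bounds hold for two types of traffic:

- **Type I:** i.i.d. convoys with deadlines in $\{1,2,3,4,T\}$.
- **Type M:** Markov-modulated convoys with deadlines in $\{1,T\}$.

We establish the following results.

- For both types, deciding whether the optimal average cost is below a given number is EXP-complete with unary station data. On a family of stations of size polynomial in $T$, time $2^{\Omega(T)}$ is necessary infinitely often and time $2^{O(T)}$ is sufficient.
- The same lower bound applies to executing any exactly optimal stationary policy. Such policies also have no polynomial-size circuits unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$.
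- With one deadline, or at most one arrival per slot, the problem is polynomial. For Markov-modulated traffic, the boundary therefore lies exactly between one deadline and two.

Sections II and III define the problem. Section IV reduces it to optimal stopping and treats the easy cases. Section V shows that a stopping problem on a sliding window can perform an exponentially long computation. Section VI realizes that problem at a station. Section VII proves the lower bounds, and Section VIII concludes.

## II. Platooning Model

A station sends out platoons of at most $L\ge2$ trucks and can keep fewer than $L$ trucks from one slot to the next. It pays for each waiting truck, for each unused place in a platoon, and for each truck whose deadline expires. These are the costs of [1].

In each slot a *convoy* arrives. A convoy is a group of trucks, possibly empty, each with a deadline in $\{1,\dots,T\}$. A truck with deadline $d$ can be released in its arrival slot or in the following $d-1$ slots. The controller sees all the deadlines and decides which trucks leave.

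## III. Control Problem Formulation

### A. Markov Decision Process Formulation

*1) States:* The state is a pair $(\theta,s)$. Here $\theta$ is an observed traffic *phase*, and $s$ is the multiset of remaining deadlines after the current arrival. We write $|s|$ for the number of trucks.

*2) Events:* The traffic is a finite list of transitions $(\theta,\sigma,\theta')$ with rational probabilities. Such a transition changes the phase from $\theta$ to $\theta'$ and brings the convoy $\sigma$. With a single phase, the convoys are i.i.d. We write $\mathbb E_\theta$ and $\mathbb P_\theta$ for one transition out of $\theta$.

*3) Actions:* The controller keeps a sub-multiset $h\subseteq s$ with $|h|<L$. The other trucks leave in $\lceil(|s|-|h|)/L\rceil$ platoons.

*4) Transitions:* The next state is $(\theta',h\oplus\sigma)$. The multiset $h\oplus\sigma$ is obtained by lowering each deadline in $h$ by one, removing the trucks that reach zero, and adding $\sigma$. The removed trucks *expire*.

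*5) Costs:* Each kept truck costs $\omega\ge0$, and each expiration costs $\mathcal C_{\rm ex}>0$. A platoon of $\ell$ trucks costs
$$\mathcal C_{\rm pt}(\ell)=K(1-\ell/L),\qquad K=\gamma\,\mathcal C_{\rm ex},\qquad 0<\gamma\le1 .$$

Let $J^\star$ be the least long-run expected average cost. The problem **COST** asks, for a station and a rational number $J$, whether $J^\star<J$.

### B. Modelling Assumptions

There is a phase $0$ that can be reached from every phase, and the *idle transition* $(0,\emptyset,0)$ has positive probability. This corresponds to the assumption $p<1$ in [1]. The system starts in $(0,\emptyset)$.

The controller acts after seeing the current convoy. The recursion in [1] fixes the action before that slot's arrival is revealed. We use the former order so that trucks with deadline $1$ can be served on sight.

The station is written in *unary*. This applies to $L$, $T$, the convoys, and the numerators and denominators of all costs and probabilities. Only $J$ is binary. Algorithms are deterministic multitape Turing machines, and EXP is the class of languages decidable in time $2^{\mathrm{poly}}$.

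All our hard stations have $\gamma=1$ and $K>L^2\omega>0$. They therefore obey the cost ordering required in [1]:
$$\mathcal C_{\rm pt}(L)<\ell\omega<\mathcal C_{\rm pt}(\ell)<\mathcal C_{\rm ex},\qquad 1\le\ell<L. \tag{1}$$

## IV. Expected Average Cost and Characterization of the Optimal Policy

Charge an extra $K/L$ for every truck that leaves or expires. This adds $(K/L)\,\mathbb E|\sigma|$ to the average cost of every policy, where $\mathbb E$ refers to a transition of the stationary traffic. Every platoon now costs $K$, and every expiration costs $\mathcal C'=\mathcal C_{\rm ex}+K/L>K$.

After $T$ consecutive idle transitions the state is $(0,\emptyset)$, whatever the controller does. The MDP is thus finite and unichain. For such MDPs the average-cost optimality equations have a solution, any stationary choice of minimizers is optimal, and the optimal cost is the value of a linear program of size polynomial in the numbers of states and actions [17, Secs. 8.4 and 8.8].

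Let $|h|_1$ count the trucks in $h$ with deadline $1$. The equations are
$$V(\theta,s)=\min_{h\subseteq s,\ |h|<L}\Big\{K\Big\lceil\frac{|s|-|h|}{L}\Big\rceil+H(\theta,h)\Big\}, \tag{2}$$
$$H(\theta,h)=\omega|h|+\mathcal C'|h|_1-g+\mathbb E_\theta V(\theta',h\oplus\sigma), \tag{3}$$
where $g=J^\star+(K/L)\,\mathbb E|\sigma|$ and $V(0,\emptyset)=0$.

Conversely, an optimal stationary policy uses a minimizer of (2) at every state that it can reach. Indeed, all these states have positive stationary probability, and the policy's excess cost is the stationary mean of its excess in (2).

### A. Reduction to Optimal Stopping

Call $h$ *safe* if $|h|_1=0$. Write $s\preceq s'$ if some injection sends each truck of $s$ to a truck of $s'$ whose deadline is no larger.

Let $\hat s$ consist of the $|s|\bmod L$ trucks of $s$ with the largest deadlines. Call $s$ *open* if $\hat s$ is nonempty and safe. To *release* is to keep nothing. To *hold*, in an open state, is to keep $\hat s$, so that only full platoons leave. Define the advantage of holding by
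$$A(\theta,h)=K+H(\theta,\emptyset)-H(\theta,h).$$
Put $W(\theta,s)=A(\theta,\hat s)^+$ if $s$ is open, and $W(\theta,s)=0$ otherwise. Finally, let $\operatorname{gap}(\sigma)=L\lceil|\sigma|/L\rceil-|\sigma|$.

**Theorem 1.** *Every station has the following properties.*

**a) No expiration:** *Every minimizer in (2) is safe.*

**b) Monotonicity:** *If $s\preceq s'$, then $V(\theta,s)\le V(\theta,s')$. If $h\preceq h'$ are safe, then $H(\theta,h')-H(\theta,h)\ge\omega(|h'|-|h|)$.*

**c) Two actions suffice:**
$$V(\theta,s)=K\lceil|s|/L\rceil+H(\theta,\emptyset)-W(\theta,s). \tag{4}$$
*If $\omega>0$, every nonempty minimizer $h$ uses $\lfloor|s|/L\rfloor$ platoons and satisfies $\hat s\preceq h$.*

**d) Stopping recursion:** *For safe $h$ with $0<|h|<L$,*
$$A(\theta,h)=K\,\mathbb P_\theta\big(\operatorname{gap}(\sigma)\ge|h|\big)-\omega|h|+\mathbb E_\theta\big[W(\theta',h\oplus\sigma)-W(\theta',\sigma)\big]. \tag{5}$$
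*Moreover,*
$$J^\star=(K/L)\,\mathbb E\operatorname{gap}(\sigma)-\mathbb E\,W(\theta',\sigma). \tag{6}$$

*Proof.* ***a)*** Removing a truck with deadline $1$ from $h$ leaves $h\oplus\sigma$ unchanged. It lowers $H$ by more than $K$ and adds at most one platoon.

***b)*** Let $\tau$ be the first slot that completes $T$ consecutive idle transitions. It has finite mean and does not depend on the policy. Let $c_n$ be the modified cost of slot $n$. By (2), (3) and optional stopping,
$$V(\theta,s)\le\mathbb E\sum_{n<\tau}(c_n-g)$$
for every policy started from $(\theta,s)$, with equality when minimizers are used.

Use minimizers from $s'$, and run a second station from $s$ with the same traffic. Extend the injection by matching each new truck to its copy. The second station keeps a truck exactly when the first keeps its image. By a), it has no expirations. In every slot it keeps no more trucks and releases no more trucks than the first, so it pays no more. This proves the first claim. The second follows from (3), because $h\oplus\sigma\preceq h'\oplus\sigma$.

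***c)*** Write $|s|=jL+i$ with $0\le i<L$, and consider a safe action $h$. Since $|h|<L$, it uses at least $j$ platoons. If it uses $\lceil|s|/L\rceil$ platoons, then by b) it costs at least $\omega|h|$ more than releasing.

Otherwise $i\ge1$ and it uses $j$ platoons, so $|h|\ge i$. Matching deadlines in decreasing order gives $\hat s\preceq h$. Hence $s$ is open, and by b) holding is at least as good as $h$. Holding costs $A(\theta,\hat s)$ less than releasing. Both claims follow.

***d)*** The difference $\lceil(|h|+|\sigma|)/L\rceil-\lceil|\sigma|/L\rceil$ is $0$ if $\operatorname{gap}(\sigma)\ge|h|$, and $1$ otherwise. Substitute (4) into (3), for $h$ and for $\emptyset$, and subtract. This gives (5). Averaging the equation for $\emptyset$ over the stationary phase gives (6). ∎

Thus the freedom to release any subset does not lower the cost. The controller needs only the two actions of [1], and each release restarts a stopping problem.

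### B. Tractable Cases

The following elementary cases mark the limits of our lower bounds.

**Theorem 2.** *For i.i.d. or Markov-modulated traffic, the following hold.*

**e) One deadline, or single arrivals:** *If all trucks arrive with the same deadline, or every convoy has at most one truck, then $J^\star$ and an optimal policy can be computed in polynomial time.*

**f) Free waiting:** *If $\omega=0$, it is optimal to hold in every open state and to release otherwise.*

*Proof.* ***e)*** If $|s|<L$, then $\hat s=s$. Suppose that $|s|\ge L$. With single arrivals, $|s|=L$ and $\hat s=\emptyset$. With one deadline, $|\hat s|\le|s|-L$ is smaller than the size of the latest convoy, so $\hat s$ consists of new trucks.

In both cases $(|s|,\min s)$ determines $(|\hat s|,\min\hat s)$. Under the two actions of c), the triple $(\theta,|s|,\min s)$ is therefore the state of an MDP of polynomial size. Solve it by linear programming.

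***f)*** Let $h$ be safe. Any set that can be kept from $\sigma$ can be kept from $h\oplus\sigma$ with at most one more platoon. Hence $V(\theta',h\oplus\sigma)\le K+V(\theta',\sigma)$, and (3) gives $A(\theta,h)\ge0$. ∎

## V. Computation by Optimal Stopping

### A. Window Machines

A *window machine* has integers $m\ge4$ and $z\ge3$, states $1,\dots,k$, and a set $E$ of edges $(v,a,v')$ with digits $a\in\{0,1,2\}$. Put
$$M=2(k+|E|+2),\qquad \varepsilon=1/M .$$
Each state has a reward $r(v)\in[-2,2]$ that is an integer multiple of $\varepsilon^8$. The size of the machine is $M+m+z$.

A *configuration* is a state $v$ together with a window $y\in\{0,\dots,z\}^m$. The initial configuration has $v=1$ and $y=(0,\dots,0,z)$. The edge $(v,a,v')$ leads from $(v,y)$ to $(v',y')$, where $y'=(y_2,\dots,y_m,a)$. It is *allowed* if the entries of $y'$ sum to at least $z$. A *run* is a sequence of allowed edges from the initial configuration.

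Define $U$ and $U^\circ$ by
$$U^\circ(v,y)=r(v)+\varepsilon\sum_{\text{allowed edges from }(v,y)}U(v',y'),\qquad U=(U^\circ)^+ . \tag{7}$$
Since $\varepsilon|E|\le\frac12$, this is the fixed-point equation of a monotone contraction in the supremum norm. It has a unique solution. Let $U_{\rm in}$ be its value at the initial configuration.

### B. Evaluating a Recursion

A *sweep* on words of $\mu\ge2$ bits is a deterministic transducer with states in layers $0,\dots,\mu$, and one state in layer $0$. In each step it reads the next input bit, outputs one bit, and moves to the next layer.

A *recursion* over a fixed finite alphabet $\Gamma$ has the following parts:

- disjoint sets $X_0,\dots,X_D\subseteq\{0,1\}^\mu$, with $D\ge1$;
- three sweeps computing maps $F_1,F_2,F_3$, with $F_j(X_t)\subseteq X_{t-1}$ for $t\ge1$;
- a rule $\phi:\Gamma^3\to\Gamma$, an accepting triple $\mathbf a^\star\in\Gamma^3$, and values $\operatorname{val}(x)\in\Gamma$ for $x\in X_0$.

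For $x\in X_t$ with $t\ge1$, the final state of the $j$th sweep must show whether $t=1$ and, if so, show $\operatorname{val}(F_jx)$. For these $x$ we define
$$\operatorname{val}(x)=\phi\big(\operatorname{val}(F_1x),\operatorname{val}(F_2x),\operatorname{val}(F_3x)\big).$$
A word $x\in X_D$ is *accepted* if the three arguments on the right form $\mathbf a^\star$. The size of the recursion is the number of states in its sweeps. The depth $D$ may be exponentially larger.

**Theorem 3.** *From a recursion, one can construct in polynomial time the following window machines, with $m=8\mu-4$ and $z=5\mu-3$.*

**g) Evaluating machine:** *Given $x\in X_D$, a machine with $U_{\rm in}=1+M^{-8\mu(2D+1)}$ if $x$ is accepted, and $U_{\rm in}=1$ otherwise.*

**h) Balanced machine:** *Given a set $X\subseteq X_D$ obtained by fixing some bits and leaving the others free, a machine with $U_{\rm in}=1$. For each $x\in X$, it has a run of $16\mu$ edges, computable in polynomial time, with the following property. If $x$ is accepted, then $U^\circ>0$ throughout the run. Otherwise $U^\circ<0$ at its end.*

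*Proof.* **Step 1: storing and reading bits.** Write $\bar b=1-b$, and define test and data blocks by
$$\mathsf t(b)=(b,\bar b,\bar b,b),\qquad \mathsf d(b)=(b+1,\bar b,\bar b,b).$$
A window *stores* $x\in\{0,1\}^\mu$ if it has the form
$$\mathsf d(x_1)\,\mathsf t(\cdot)\,\mathsf d(x_2)\cdots\mathsf t(\cdot)\,\mathsf d(x_\mu),$$
with arbitrary bits in the test blocks. Its length is $m$ and its sum is $z+1$.

A *link* that reads $\beta$ and writes $b$ is a path of eight edges with digits $\mathsf t(\beta)\mathsf d(b)$. Its seven interior states are new and have reward $0$. All other states are called *principal*. A link is *passable* if its eight edges are allowed in succession.

Start from a window that stores $x$. While $\mathsf t(\beta)$ enters, $\mathsf d(x_1)$ leaves, and the four window sums are
$$z+\beta-x_1,\qquad z,\qquad z-\beta+x_1,\qquad z .$$
All four are at least $z$ exactly when $\beta=x_1$. Next $\mathsf d(b)$ enters while some $\mathsf t(\beta')$ leaves. The sums are
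$$z+1+b-\beta',\qquad z+1,\qquad z+1-b+\beta',\qquad z+1, \tag{8}$$
and none is below $z$. So the link is passable exactly when $\beta=x_1$, and the new window stores $x_2\cdots x_\mu b$.

From the initial window, any $\mu$ consecutive links are passable. For the first $m-1$ edges, the entry $z$ is still in the window. After $m$ edges, the window consists of $\mu$ test blocks and $\mu-1$ data blocks, with sum $z$. The last four sums are given by (8). The window then stores the $\mu$ bits written.

An interior state has value $\varepsilon$ times that of its successor, or $0$ if its edge is not allowed. With $\eta=\varepsilon^8$, principal states therefore satisfy
$$U^\circ(v,y)=r(v)+\eta\sum_{\text{passable links}}U(v',y'). \tag{9}$$

**Step 2: the graph.** The *main* states are queries $Q_\alpha$ for $\alpha\in\Gamma$, gates $G_{\mathbf a}$ for $\mathbf a\in\Gamma^3$, two states $R$ and $R'$, three leaves $\Lambda_{-1},\Lambda_0,\Lambda_1$, and a root $O$.

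To *attach* a sweep to a main state, take a fresh copy and turn its transitions into links. Identify its first state with that main state, and its final states with specified main states. By Step 1, exactly one path through the copy is passable, and it replaces the stored word by the sweep's output.

A *reference sweep* applies $F_1$. It ends at $\Lambda_{-1}$ if the output lies in $X_0$, and at $R$ otherwise. Attach sweeps as follows.

- To $Q_\alpha$: an identity sweep ending at $G_{\mathbf a}$, for each $\mathbf a\in\phi^{-1}(\alpha)$.
- To $R$: an identity sweep ending at $R'$.
- To $R'$: one reference sweep.
- To $G_{\mathbf a}$: five reference sweeps and, for each $j$, two sweeps applying $F_j$. The latter end at $Q_{a_j}$ unless the output lies in $X_0$. In that case they end at $\Lambda_1$ if its value is $a_j$, and at $\Lambda_0$ if not.
- To $O$: in case g), one identity sweep ending at $G_{\mathbf a^\star}$. In case h), one identity sweep to each gate and one to $R'$.

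The leaves have no outgoing edges. Finally, join the initial state to $O$ by a chain of $\mu$ stages. A stage has one link writing the prescribed bit of $x$ or $X$. If that bit is free, it has two links, writing $0$ and $1$. The read bits of these links are $0$.

**Step 3: the rewards.** Give each gate the *baseline* $\kappa=0$, and every other principal state the baseline $\kappa=1$. Put $r(\Lambda_i)=1+i$. For the other principal states, put
$$r(v)=\kappa(v)-\eta\sum_{\text{passable links}}\kappa(v').$$
This sum does not depend on the stored word. All links of the initial chain are passable. Within a sweep, one of the two links from a state is passable, and their endpoints have the same baseline. The rewards are multiples of $\eta$ in $[-2,2]$, as required.

Call $S=U-\kappa$ the *signal*. Then $S\ge-1$ everywhere, and the leaf $\Lambda_i$ has signal $i$. At the other principal states, (9) becomes
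$$U^\circ(v,y)=\kappa(v)+\eta\sum_{\text{passable links}}S(v',y'). \tag{10}$$
If $\kappa(v)=1$, this is at least $1-\eta|E|>0$, so the positive part has no effect. Thus a sweep multiplies a signal by $\lambda=\eta^\mu$, a main state adds the signals of its sweeps, and only a gate takes a positive part.

**Step 4: the values.** For $x\in X_t$ with $t\ge1$, let $\chi_{\mathbf a}(x)$ count the indices $j$ with $\operatorname{val}(F_jx)=a_j$. We claim that, at every window storing $x$,
$$U^\circ(G_{\mathbf a})=\lambda^{2t-1}\big(2\chi_{\mathbf a}(x)-5\big),\qquad S(R')=-\lambda^{2t-1}, \tag{11}$$
$$S(Q_\alpha)=\lambda^{2t}\,\mathbf 1\{\operatorname{val}(x)=\alpha\},\qquad S(R)=-\lambda^{2t}. \tag{12}$$
For $t=1$, (11) follows from the signals of the leaves. For $t>1$, it follows from (12) at level $t-1$.

The number $2\chi-5$ equals $1$ for $\chi=3$ and is negative for $\chi\le2$. By (11), the gate labelled by the true triple has signal $\lambda^{2t-1}$, and every other gate has signal $0$. This gives (12) at level $t$ and completes the induction.

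In case g), the signal of $G_{\mathbf a^\star}$ is multiplied by $\lambda$ at the root and by $\lambda$ again along the initial chain. Hence $U_{\rm in}=1+\lambda^{2D+1}\mathbf 1\{x\text{ is accepted}\}$.

In case h), the signal of the true gate cancels that of $R'$ for every $x\in X$. The root has signal $0$, so $U_{\rm in}=1$. Take the run that writes $x$ and then sweeps from $O$ to $G_{\mathbf a^\star}$. If $x$ is not accepted, (11) gives $U^\circ<0$ at its end. If $x$ is accepted, (10) and (11) give $U^\circ>0$ at its principal states, and hence at the interior states of its links. ∎

Informally, the option to stop supplies an AND gate, and expectation supplies a sum over mutually exclusive cases. The window holds the address of the gate being evaluated. The machine can therefore evaluate a circuit exponentially larger than itself.

## VI. Construction of the Stations

In both constructions, a *loading convoy* brings $q=L/2$ trucks to the empty station. The convoys that represent edges have exactly $L$ trucks. Holding then sends out one full platoon per slot and keeps $q$ trucks, whose deadlines serve as memory.

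Number the slots so that loading occurs in slot $0$. Let $Y_n$ count the trucks from slots $0,\dots,n$ whose remaining deadline in slot $n$ would be at least $2$ if they had stayed. Clearly, $s_n$ can be open only if $Y_n\ge|\hat s_n|$.

Suppose that the controller has held exactly $q$ trucks in each of the slots $0,\dots,n-1$. By induction, these were always the $q$ trucks with the latest due dates among all arrivals so far. Consequently, if $1\le|\hat s_n|\le q$, then
$$s_n\text{ is open}\iff Y_n\ge|\hat s_n|. \tag{13}$$

We take $T=m+1$ and call a truck *long* if it arrives with deadline $T$. The long trucks counted in $Y_n$ are those that arrived in the last $m$ slots, including slot $n$. Denote their number by $Z_n$.

**Theorem 4.** *Let a window machine have $U_{\rm in}=1+\zeta$ with $\zeta\ge0$. For each of the types M and I, one can construct in polynomial time a station with $T=m+1$ and $\gamma=1$ that obeys (1), together with rationals $J_0$ and $p_0>0$, with the following properties.*

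**i) Cost:** *$p_0\zeta/2\le J_0-J^\star\le p_0\zeta$, and $1/p_0$ is polynomially bounded.*

**j) Actions:** *Suppose that $\zeta=0$. For each run of the machine, the loading convoy followed by the convoys of its edges has positive probability. If the controller holds along this sequence, every state is open and its advantage $A$ equals $U^\circ$ at the corresponding configuration.*

*Proof.* ***Type M.*** Put
$$q=z,\qquad L=2z,\qquad \omega=1,\qquad K=ML^2,\qquad p_0=1/K .$$
The phases are $0,1,\dots,k$. From phase $0$, with probability $p_0$, the traffic moves to phase $1$ and brings $z$ long trucks. Otherwise it makes the idle transition. From a phase $v\ge1$ there are three kinds of transition.

- For each edge $(v,a,v')$, with probability $\varepsilon$, it moves to $v'$ and brings $a$ long trucks and $L-a$ trucks with deadline $1$.
- With probability $p_v=(z+r(v))/K\in(0,\varepsilon]$, it moves to $0$ and brings $z$ trucks with deadline $1$.
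- With the remaining probability, which is at least $\frac12$, it moves to $0$ with no arrival.

First, $W(0,s)=0$ whenever $|s|=z$. This is immediate if $s$ is not safe. For safe $s$, a further loading convoy would produce exactly $L$ trucks, a state that is not open. Hence (5) gives $A(0,s)\le1-z+W(0,s\oplus\emptyset)$, and the claim follows by induction on $\min s$.

Among the convoys, only the loading convoy is open by itself. After loading and a sequence of edge convoys, $Y_n=Z_n$ is the machine's window sum. By (13), an edge leads to an open state exactly when it is allowed. The other two kinds of transition lead to states with $W=0$. At the end of a run in state $v$, equation (5) thus reads
$$A=Kp_v-z+\varepsilon\sum_{\text{allowed}}W=r(v)+\varepsilon\sum_{\text{allowed}}W .$$
This is (7), viewed as an equation for bounded functions on runs. It is still a contraction, so $W=U$ and $A=U^\circ$. This proves j).

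Let $\rho$ be the stationary probability of phase $0$. Every phase moves to $0$ with probability at least $\frac12$, so $\rho\ge\frac12$. Put $J_0=(K/L)\,\mathbb E\operatorname{gap}(\sigma)-\rho p_0$, which is computable in polynomial time. By (6), $J_0-J^\star=\rho p_0\zeta$. This proves i).

***Type I.*** Convoys now arrive in arbitrary order. We use the short deadlines to make every sequence that violates the machine's graph worthless.

**Step 1: the convoys.** Add a state $0$ with no outgoing edges, and an *exit edge* $(v,z,0)$ from each $v\ge1$. Put
$$B=k+mz+2,\qquad q=5B^3+z,\qquad L=2q,$$
$$\omega=5M^2+3M+3,\qquad p_0=\frac1{ML^2},\qquad K=1+\frac{\omega q-3}{p_0},\qquad \varepsilon_v=\frac{3+r(v)}{5M}.$$
Then $K>L^2\omega$ and $0<\varepsilon_v\le\varepsilon$.

For $j=0,1,2$, let $f_j$ be the number of trucks in a convoy whose deadline lies in $\{j+2,\dots,4\}$. The nonempty convoys are listed below. All trucks not counted by $f_0$ or as long have deadline $1$.

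| Convoy | Size | $f_0$ | $f_1$ | $f_2$ | Long | Probability |
|---|---|---|---|---|---|---|
| Edge $(v,a,v')$ | $L$ | $3B^3+Bv$ | $2B^3-Bv'-B^2v$ | $B^2v'$ | $a$ | $\varepsilon$, or $\varepsilon_v$ for an exit edge |
| Loading | $q$ | $5B^3$ | $2B^3-B$ | $B^2$ | $z$ | $p_0$ |
| Reward | $L-1$ | $3B^3$ | $0$ | $0$ | $0$ | $\varepsilon$ |

The probabilities sum to at most $\frac12$. With the remaining probability nothing arrives. Since $k\le B-2$ and $mz+2\le B$,
$$Bk+B^2k+mz+2<B^3. \tag{14}$$
Hence $f_0\ge f_1\ge f_2\ge0$ in every row, and the stated trucks fit within the stated sizes. So the convoys exist. The reward convoy contains trucks with deadline $1$, and the loading convoy does not. Also, $0\le Z_n\le mz$ always.

Only the loading convoy is open by itself. Let $W_{\rm in}$ be its value of $W$, and put
$$\xi=p_0(W_{\rm in}-1)\ge-p_0 . \tag{15}$$
Only the loading convoy has a gap larger than $1$, and its gap is $q$. Since $Kp_0-\omega q=p_0-3$, equation (5) becomes
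$$A(h)=-3-\xi+\omega(q-|h|)+\mathbb E\,W(h\oplus\sigma),\qquad |h|\in\{q-1,q\}. \tag{16}$$

**Step 2: inconsistent sequences.** Suppose that loading is followed by edge convoys $(v_i,a_i,v_i')$ in slots $1,\dots,n-1$, and that the controller holds throughout. Put $v'_0=1$, $\delta_0=0$, and $\delta_i=v_i-v'_{i-1}$ for $i\ge1$. Thus $\delta_i=0$ means that edge $i$ starts where the previous edge ended. Omitting the term before slot $0$,
$$Y_n=f_0(\sigma_n)+f_1(\sigma_{n-1})+f_2(\sigma_{n-2})+Z_n .$$

If nothing arrives in slot $n$, then $Y_n<3B^3<q$ by (14). If a loading convoy arrives, then $|s_n|=L$. Neither state is open.

If an edge convoy arrives, then $|\hat s_n|=q$. If the reward convoy arrives, then $|\hat s_n|=q-1$, and we put $v_n=0$. In both cases the table gives
$$Y_n-q=Z_n-z+B\delta_n-B^2\delta_{n-1}. \tag{17}$$
Assume that $\delta_{n-1}=0$. There are three cases.

- **Case 1: $\delta_n<0$.** Then $Y_n-q\le mz-B\le-2$. The state is not open.
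- **Case 2: $\delta_n>0$.** The arrival is an edge convoy. Suppose that the state is open and the controller holds. Any edge or reward convoy in the next slot gives $Y_{n+1}-q\le mz+Bk-B^2\le-2$. Thus no successor is open, and (16) gives $A=-3-\xi<0$. So $W(s_n)=0$.
- **Case 3: $\delta_n=0$.** By (13), an edge convoy gives an open state exactly when $Z_n\ge z$. For a machine edge, this says that the edge is allowed. For an exit edge it always holds, since that convoy brings $z$ long trucks.

**Step 3: the value of an exit.** Suppose that a run is followed by its exit edge. Every further edge convoy falls under Case 2. The reward convoy has $\delta_n=0$ and $Z_n\ge z$, so by (13) it gives an open state with $|\hat s_n|=q-1$.

That state has no open successor. The reward convoy has $f_1=0$ and the exit convoy has $f_2=0$, so $Y_{n+1}\le f_0(\sigma_{n+1})+mz$. After a loading convoy this is less than $2q-1=|\hat s_{n+1}|$. In all other cases it is less than $4B^3<q-2\le|\hat s_{n+1}|$.

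Applying (16) twice, the value of $W$ just after the exit edge is
$$u(\xi)=\big[-3-\xi+\varepsilon(\omega-3-\xi)^+\big]^+ .$$
The function $u$ is nonincreasing and $2$-Lipschitz, and $u(0)=5M$. In particular, $\varepsilon_vu(0)=3+r(v)$.

By Step 2 and (16), at the end of a run in state $v$ we have
$$A=r(v)-\Delta_v+\varepsilon\sum_{\text{allowed}}W,\qquad \Delta_v=\xi+\varepsilon_v\big(u(0)-u(\xi)\big), \tag{18}$$
where the sum is over machine edges. Each $\Delta_v$ lies between $\xi$ and $2\xi$.

**Step 4: determining $\xi$.** Equations (7) and (18), on bounded functions of runs, are monotone contractions with modulus at most $\frac12$. They differ only by the terms $\Delta_v$. Therefore
$$W\ge U\ \text{ if }\xi\le0,\qquad U-4\xi\le W\le U\ \text{ if }\xi\ge0 .$$
If $\xi<0$, then $W_{\rm in}\ge U_{\rm in}\ge1$, which contradicts (15). So $\xi\ge0$, and (15) yields
$$p_0(\zeta-4\xi)\le\xi\le p_0\zeta .$$
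Since $p_0\le\frac14$, we obtain $p_0\zeta/2\le\xi\le p_0\zeta$.

By (6), $J^\star=J_0-\xi$ with $J_0=(K/L)(p_0q+\varepsilon)-p_0$. This proves i). If $\zeta=0$, then $\xi=0$, so (18) coincides with (7). This proves j).

In both constructions, all station data have numerators and denominators bounded by a fixed polynomial in $M+m+z$. They can thus be written in unary in polynomial time. ∎

Step 4 explains the need for the balanced machine. With i.i.d. traffic, any gain from the computation changes the optimal average cost, and this shifts the threshold of every gate. Cancelling the signals at the root makes the shift exactly zero.

## VII. Complexity Analysis

We say that an algorithm *implements optimal policies* for a family of stations if it maps a station and a state to an action, and the resulting stationary policy is optimal for each station in the family. Ties may be broken in any way.

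**Theorem 5.** *Fix type I or type M. The following statements hold even for stations with unary data and $\gamma=1$ that obey (1).*

**k) Completeness:** *COST is EXP-complete under polynomial-time many-one reductions.*

**l) Optimal cost:** *There are a constant $c>0$ and a family of instances of size $T^{O(1)}$ such that every algorithm for COST takes more than $2^{cT}$ steps on infinitely many of them. These instances can be solved in $2^{O(T)}$ steps.*

**m) Optimal policies:** *There are a constant $c>0$ and a family of stations of size $T^{O(1)}$ such that every algorithm implementing optimal policies takes more than $2^{cT}$ steps, at some reachable state, for infinitely many of them. If these stations have optimal stationary policies computed by Boolean circuits of size $T^{O(1)}$, then $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

**n) Finite precision:** *Computing $J^\star$ within $2^{-b}$, with $b$ given in unary, is PSPACE-hard.*

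*Proof.* ***k) Completeness:*** For each phase there are at most $(L+\max|\sigma|)^T$ states, and each state has at most $L^T$ actions. Linear programming therefore places COST in EXP.

Let $\mathcal A\in\mathrm{EXP}$, and fix a one-tape Turing machine that decides it in exponential time. We may assume that halting configurations repeat forever, and that an accepting computation ends with a blank tape and the head on cell $0$.

For inputs $w$ of length $\nu\ge1$, choose $N=\nu^{O(1)}$ so that $2^N$ exceeds twice the running time plus $\nu+3$. We may then index the cells modulo $2^N$. Let the content of a cell include the machine's state when the head is there. The content of cell $i$ at time $t$ is a fixed function $\phi$ of the contents of cells $i-1,i,i+1$ at time $t-1$.

Form a recursion on words $x=(t,i,w)$. The fields $t$ and $i$ have $N$ bits each, least significant bit first, so $\mu=2N+\nu$. Let $X_t$ consist of the words with first field $t$, let $D=2^N-1$, and put
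$$F_j(t,i,w)=(t-1,\ i+j-2,\ w),\qquad j=1,2,3 .$$
On $X_0$, let $\operatorname{val}$ be the initial content of cell $i$, with $w$ written in cells $0,\dots,\nu-1$. Then $\operatorname{val}(t,i,w)$ is the content of cell $i$ at time $t$.

A sweep computes $F_j$ using a carry bit. It also records whether the new time is zero, the value of the new index capped at $\nu$, and the input bit at that index if there is one. These data determine the required information about $X_0$. The sweep has $O(\mu\nu)$ states.

Let $\mathbf a^\star$ be the content of cells $-1,0,1$ after acceptance. Then $(D,0,w)$ is accepted exactly when $w\in\mathcal A$. Apply Property g) and then Theorem 4. By Property i),
$$w\in\mathcal A\iff J^\star<J_0 .$$

***l) Optimal cost:*** By the time hierarchy theorem [18], some language is decidable in time $O(2^{3\nu})$ but not in time $O(2^\nu)$. By padding, some EXP-complete language is decidable in time $2^{O(\nu)}$. Let $\mathcal A$ be their union, with the first bit indicating which language is meant. Then $\mathcal A$ is EXP-hard and is decidable in time $2^{O(\nu)}$, but not in time $O(2^\nu)$.

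For this language we can take $N=O(\nu)$ above. Hence $\nu\le T=8\mu-3\le c_1\nu$ for a constant $c_1$, and the instances have size $T^{O(1)}$. Put $c=1/(2c_1)$. An algorithm that took at most $2^{cT}$ steps on all but finitely many of them would decide $\mathcal A$ in time $\nu^{O(1)}2^{\nu/2}$. This is a contradiction.

For the upper bound, restrict the controller to holding and releasing. The trucks present with remaining deadline above $4$ are then the most recently arrived long trucks. Each convoy brings $0$, $1$, $2$ or $z$ long trucks. A reachable state is determined by these counts for the last $T$ slots, the phase, $|s|$, and the numbers of trucks with remaining deadlines $1,2,3,4$. There are thus at most $4^TT^{O(1)}$ reachable states, and linear programming takes time $2^{O(T)}$.

***m) Optimal policies:*** Use the same language $\mathcal A$. Apply Property h) with $X=\{(D,0,w):w\in\{0,1\}^\nu\}$, and then Theorem 4. This gives one station for each input length $\nu$. Let $\pi$ be any optimal stationary policy for it.

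Given $w$, run $\pi$ on the $16\mu+1$ arrivals supplied by Properties h) and j). We claim that
$$w\in\mathcal A\iff \pi\text{ keeps at least one truck in each of these slots.} \tag{19}$$

The sequence has positive probability, so $\pi$ uses minimizers along it. In a given slot, let $s'$ be the state under $\pi$, and let $s$ be the state obtained by always holding. We omit their common phase. We show that, up to and including the first slot in which $\pi$ keeps nothing,
$$s\preceq s',\qquad |s|=|s'|,\qquad V(s)=V(s'). \tag{20}$$
This is true in the loading slot. Assume it in the current slot.

If $\pi$ keeps nothing, then $V(s)=V(s')=K\lceil|s|/L\rceil+H(\emptyset)$. By (4), $A(\hat s)\le0$.

Suppose instead that $\pi$ keeps $h'\ne\emptyset$. By (20), the deadlines of $s$, in decreasing order, are termwise at least those of $s'$. With Property c), this gives $\hat s\preceq\widehat{s'}\preceq h'$. Properties a)–c) now give
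$$V(s')=K\lfloor|s|/L\rfloor+H(h')\ \ge\ K\lfloor|s|/L\rfloor+H(\hat s)+\omega(|h'|-|\hat s|)\ \ge\ V(s).$$
Equality holds throughout. Hence $|h'|=|\hat s|$, $H(h')=H(\hat s)$, and $A(\hat s)\ge0$.

For every next convoy, $\hat s\oplus\sigma\preceq h'\oplus\sigma$, so $V(\hat s\oplus\sigma)\le V(h'\oplus\sigma)$. By (3), the two sides have the same expectation. They are therefore equal for every transition of positive probability, and (20) holds in the next slot.

If $w\in\mathcal A$, then $A(\hat s)>0$ in every slot, so $\pi$ never empties the station. If $w\notin\mathcal A$, then $A(\hat s)<0$ in the last slot, so $\pi$ empties the station then or earlier. This proves (19).

Thus $O(\nu)$ evaluations of $\pi$, with polynomial additional work, decide whether $w\in\mathcal A$. The time bound follows as in l). The station depends only on $\nu$, so polynomial-size circuits for $\pi$ would give polynomial-size circuits for the EXP-hard language $\mathcal A$.

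***n) Finite precision:*** It is PSPACE-complete to decide formulas
$$\forall u_D\,\exists u_{D-1}\cdots\exists u_2\,\forall u_1\ \psi ,$$
where $D$ is odd and $\psi$ is in conjunctive normal form [14].

Use words that consist of $t\in\{0,\dots,D\}$ in binary, followed by one bit for each occurrence of a literal, listed clause by clause. Let $X_t$ consist of the words with first field $t$. The map $F_1$ lowers $t$ by one and overwrites the occurrences of $u_t$ and $\neg u_t$ with their values at $u_t=0$. The maps $F_2=F_3$ do the same with $u_t=1$. A word in $X_0$ has value $1$ if every clause contains a $1$, and value $0$ otherwise. Each sweep needs to remember only $t$ and a constant number of flags.

Take $\phi(a_1,a_2,a_3)=\neg(a_1\wedge a_2)$ and $\mathbf a^\star=(1,1,1)$. Two consecutive levels of $\phi$ evaluate a pair of quantifiers $\exists\,\forall$. A word in $X_D$ is therefore accepted exactly when the formula is true.

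By Properties g) and i), a false formula gives $J^\star=J_0$, and a true one gives
$$J^\star\le J_0-\tfrac12\,p_0\,M^{-8\mu(2D+1)} .$$
Here $D$ is polynomially bounded, so polynomially many binary digits separate the two cases. ∎

**Remark.** A feedforward ReLU network with polynomially many rational weights of polynomial bit length can be evaluated by a polynomial-size circuit. Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, such networks cannot represent exactly optimal policies for the stations in m), however long they are trained.

**Remark.** The hard traffic is carefully designed, and the class counts within a convoy are dependent. The cost differences used in k)–m) are doubly exponentially small, and those in n) are exponentially small. Theorem 5 gives no lower bound for typical traffic, or for errors that are constant or inverse-polynomial.

## VIII. Conclusion

We have shown that exact control of one platooning station requires exponential time when trucks arrive in convoys with several deadlines. Five deadlines suffice for i.i.d. traffic, and two suffice for Markov-modulated traffic. With one deadline or with single arrivals, the exponential state space can be replaced by a polynomial one. The difficulty comes from the trucks left behind when a full platoon departs, because their deadlines can carry information from one departure to the next.

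Three questions remain open. The first is the complexity of i.i.d. traffic with two, three or four deadlines. The second is whether hardness persists when the classes arrive independently. The third is whether the optimal cost can always be approximated to an inverse-polynomial error in polynomial time.
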